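# Tight Bounds on Privacy Credits in Step-by-Step Coupling Proofs of Report Noisy Max

Claude

*Autonomous unpublished manuscript*

**Abstract.** Program logics such as Clutch-DP prove differential privacy by coupling two runs of a program step by step and paying for each coupling with privacy credits. Report Noisy Max is $\varepsilon$-differentially private for any number $N$ of queries, but its Clutch-DP proof couples all $N$ noise samples in a single step. We determine what it costs to couple fewer.

We work in an abstract calculus that follows one pair of states at a time, reveals whole samples, and admits every sound composition law for approximate couplings. Fix $\varepsilon$ and use discrete Laplace noise. A proof that reveals at most $k$ samples of the first run per step, and owns $\delta$ additive credits, needs
$$\min\{N/k,\ \ln N,\ \sqrt{\ln(1/\delta)}\}$$
multiplicative credits in the worst case, and this many suffice, up to additive and multiplicative constants that depend on $\varepsilon$. Hence no composition law gives a pure privacy bound independent of $N$ unless $\Omega(N)$ samples are coupled at once. For proofs of pure privacy that use no presampling and only ever spend credits, we find the exact cost for even $N\ge4$. It is $N\varepsilon/2$, the naive composition bound.

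## 1 Introduction

Differential privacy (DP) bounds how much the output distribution of a program can change when one person's data changes [11]. A common way to verify it is to relate two runs by approximate couplings [6]. The separation logic Clutch-DP of Haselwarter et al. [13] develops this method for higher-order stateful programs. It represents the privacy budget by *privacy credits*, a resource that is consumed when samples are coupled.

The credits that a proof needs depend on the law used to compose couplings. With its *choice composition* law, Clutch-DP verifies Above Threshold one sample at a time, at a cost independent of the number of queries. Its authors ask whether the logic also admits an expectation-preserving law, which would redistribute credits among the outcomes of a sample. We study how much any better law could achieve.

### 1.1 The Challenge of Report Noisy Max

Report Noisy Max (RNM) adds Laplace noise with parameter $\varepsilon/2$ to each of $N$ queries of sensitivity one and returns the index of the largest result. Sequential composition bounds its privacy cost by $N\varepsilon/2$. In fact RNM is $\varepsilon$-DP, because only the winning sample has to be paid for.

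The winner, however, is not known when the early samples are drawn. The Clutch-DP proof [13, App. B] therefore uses *presampling tapes* to draw all $N$ samples in one logical step. The coupling for that step is justified by a separate argument about the whole mechanism. Could a stronger composition law replace this step by small ones?

### 1.2 The Cost of Step-by-Step Proofs

Section 3 defines a calculus of step-by-step proofs whose composition rule contains every sound composition law. A proof may reveal samples in any order, advance the two runs at different speeds, and move credits between branches. Its *width* is the largest number of samples of the left run revealed in one step. The right run has no width limit.

Let $\mathrm{cost}_k(N,\delta)$ be the infimum of the multiplicative credits with which width-$k$ proofs, given $\delta$ additive credits, verify RNM with discrete Laplace noise on all adjacent inputs.

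**Theorem 1.1.** *Fix $\varepsilon>0$. There are $c,C>0$, depending only on $\varepsilon$, such that for all $N\ge k\ge1$ and $0\le\delta<1$,*
$$\mathrm{cost}_k(N,\delta)\ \ge\ c\,\min\Big\{\frac Nk,\ \ln N,\ \sqrt{\ln(1/\delta)}\Big\}-C,$$
$$\mathrm{cost}_k(N,\delta)\ \le\ \min\Big\{\varepsilon\Big\lceil\frac Nk\Big\rceil,\ \ \varepsilon+\ln N,\ \ 2\varepsilon+4\sqrt{\varepsilon\ln(2/\delta)}\Big\}.$$
*For $\delta=0$ the third entries are infinite. The lower bound already holds for counting queries.*

In particular, if $\delta=0$ or $\delta\to0$ as $N$ grows, a bounded budget requires width $\Omega(N)$.

The present rules of Clutch-DP are *spend-only*: no branch receives more credits than were owned before the step. Without tapes, such rules gain nothing on RNM.

**Theorem 1.2.** *Let $\varepsilon>0$, $\delta=0$, and let $N\ge4$ be even. Tape-free, spend-only proofs in the calculus need exactly $N\varepsilon/2$ multiplicative credits to verify RNM on all adjacent inputs.*

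For pure privacy without tapes, a better composition law can thus lower the cost from linear to logarithmic in $N$, and no further.

**Contributions.**

1. *A lower bound for all composition laws*, which allows adaptive, asynchronous and randomized schedules of samples.
2. *Matching proofs of RNM*, including two of width one that average credits over outcomes.
3. *An example on which tape-free, spend-only reasoning cannot beat naive composition.*

All theorems concern the calculus of Section 3 and are proved on paper. We explain how the calculus abstracts the model of Clutch-DP, but we have not mechanized that correspondence.

**Outline.** Section 2 fixes notation and Section 3 presents the calculus. Sections 4 and 5 prove the upper and lower bounds of Theorem 1.1. Section 6 proves Theorem 1.2. Section 7 discusses related work and Section 8 concludes.

## 2 Preliminaries

### 2.1 Noise and Couplings

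Throughout, $r=e^{-\varepsilon/2}$ and $a_+=\max(a,0)$. The discrete Laplace distribution with parameter $\varepsilon/2$ has mass function and upper tail
$$f(z)=\frac{1-r}{1+r}\,r^{|z|},\qquad t(z)=\sum_{v\ge z}f(v).$$
For all $z$ we have $f(z\pm1)\ge rf(z)$. For $z\ge0$ we have $t(z)=r^z/(1+r)$ and $f(z)=(1-r)\,t(z)$.

We use the approximate couplings of [13, §5], writing $\lambda$ for the exponential of the multiplicative credits.

**Definition 2.1.** Subdistributions $\mu,\nu$ on countable sets have a *$(\lambda,\delta)$-coupling* for a relation $\Phi$ if $\mathbb E_\mu g\le\lambda\,\mathbb E_\nu h+\delta$ for all $[0,1]$-valued $g,h$ such that $g(a)\le h(b)$ whenever $(a,b)\in\Phi$.

### 2.2 The Mechanism

An *instance* is a pair of answer vectors $q\in\mathbb Z^N$ and $q+d$, with $d\in\{-1,0,1\}^N$. The left run draws independent $X_j$ with $X_j-q_j\sim f$. The right run draws independent $Y_j$ with $Y_j-q_j-d_j\sim f$.

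A *state* is a partial map $x$ from $\{1,\dots,N\}$ to $\mathbb Z$. Indices in its domain are *revealed* and the others are *hidden*. We write $|x|$ for the number of revealed indices. The *leader* of a nonempty state is the least index that attains its maximum. The leader of a total state is the *winner*, which RNM returns.

Let $P_x$ be the law of the total state obtained from $x$ by drawing each hidden $X_j$ afresh, and let $p_x$ be the law of its winner. Define $P'_y$ and $p'_y$ in the same way for the right run. We omit the subscript for the empty state $\emptyset$.

## 3 A Calculus of Step-by-Step Proofs

### 3.1 Moves

A proof may reveal samples in any way that does not bias them.

**Definition 3.1.** A *left move* at $x$ is a probability distribution $\mu$ on extensions $x'$ of $x$ such that $\sum_{x'}\mu(x')P_{x'}=P_x$. It has *width $k$* if $|x'|\le|x|+k$ on its support. It is *trivial* if $\mu(x)=1$. Right moves are defined in the same way from $P'$.

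The set $I$ of newly revealed indices may be random and may depend on the values seen. The following identities hold nonetheless.

**Lemma 3.2.** *Let $\mu$ be a left move at $x$. For each hidden $l$, let $a_l,b_l$ be bounded functions with $\mathbb E\,a_l(X_l)=\mathbb E\,b_l(X_l)=1$. Then, for each hidden $j$,*
$$\mathbb E_\mu\prod_{l\in I}a_l(x'_l)=1,\qquad
\mathbb E_\mu\Big[1_{j\in I}\,b_j(x'_j)\prod_{l\in I\setminus\{j\}}a_l(x'_l)\Big]=\mathbb E_\mu\Big[1_{j\in I}\prod_{l\in I}a_l(x'_l)\Big].$$
*The same holds for right moves.*

*Proof.* Let $F=\prod_l a_l(X_l)$, where $l$ ranges over the indices hidden in $x$. Its mean is $1$ under $P_x$ and $\prod_{l\in I}a_l(x'_l)$ under $P_{x'}$. This gives the first identity. For the second, apply the first with $b_j$ in place of $a_j$ and subtract. ∎

### 3.2 Rules

A *judgment* is a tuple $(x,y,\lambda,\delta)$ of a left state, a right state and two nonnegative reals. It represents ownership of $\ln\lambda$ multiplicative and $\delta$ additive credits. We even allow $\lambda<1$. *Derivations* are well-founded, possibly infinitely branching trees built from two rules.

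- **Ret.** Conclude $(x,y,\lambda,\delta)$ if $x$ and $y$ are total, have the same winner, and $\lambda+\delta\ge1$.
- **Step.** Choose a left move $\mu$ at $x$, a right move $\nu$ at $y$, and any family of premises $(x',y',\lambda',\delta')$ with $\mu(x')>0$ and $\nu(y')>0$. Conclude $(x,y,\lambda,\delta)$ if, for all $[0,1]$-valued *tests* $g,h$,
$$\big(g(x')\le\lambda'h(y')+\delta'\ \text{ for every premise}\big)\ \Longrightarrow\ \mathbb E_\mu g\le\lambda\,\mathbb E_\nu h+\delta.\tag{1}$$

With no premises, Step derives every judgment that has $\delta\ge1$. By rescaling, (1) also holds for $[0,K]$-valued tests, with $K\delta'$ and $K\delta$ in place of $\delta'$ and $\delta$.

A derivation has *width $k$* if all its left moves do. We define $\mathrm{cost}_k(N,\delta)$ as the infimum of $\ln\lambda$ over those $\lambda\ge1$ for which every instance has a width-$k$ derivation of $(\emptyset,\emptyset,\lambda,\delta)$.

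**Lemma 3.3 (Soundness).** *If $(x,y,\lambda,\delta)$ is derivable, then $p_x(S)\le\lambda\,p'_y(S)+\delta$ for every set $S$ of indices.*

*Proof.* Induct on the derivation. Ret is immediate. For Step, use the tests $p_{x'}(S)$ and $p'_{y'}(S)$. ∎

Condition (1) is a Kantorovich-style lifting (see Section 7). We use it because no sound law accepts more inferences.

**Proposition 3.4.** *Condition (1) is equivalent to the following statement. For every relation $\Phi$ and all maps $F,G$ from states to subdistributions, if $F(x')$ and $G(y')$ have a $(\lambda',\delta')$-coupling for $\Phi$ for every premise, then $\sum_{x'}\mu(x')F(x')$ and $\sum_{y'}\nu(y')G(y')$ have a $(\lambda,\delta)$-coupling for $\Phi$.*

*Proof.* Assume (1). Given $g_0,h_0$ as in Definition 2.1, apply (1) to $g(x')=\mathbb E_{F(x')}g_0$ and $h(y')=\mathbb E_{G(y')}h_0$.

Conversely, let $g,h$ satisfy the hypothesis of (1). Let $F(x')$ and $G(y')$ be the subdistributions of masses $g(x')$ and $h(y')$ on a one-point set. They have a $(\lambda',\delta')$-coupling for equality for every premise. Testing the resulting coupling with the constant $1$ gives the conclusion of (1). ∎

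The following special case averages additive credits.

**Lemma 3.5.** *Let $\mu,\nu$ be moves at $x,y$. Let $\varphi$ be an injection from the support of $\mu$ to that of $\nu$, with $\mu(x')\le w(x')\,\nu(\varphi x')$. If $(x',\varphi x',\lambda/w(x'),\delta(x'))$ is derivable for every $x'$, then one Step derives $(x,y,\lambda,\mathbb E_\mu\delta(x'))$.*

*Proof.* For tests satisfying the hypothesis of (1),
$$\mathbb E_\mu g\le\lambda\sum_{x'}\nu(\varphi x')h(\varphi x')+\mathbb E_\mu\delta(x')\le\lambda\,\mathbb E_\nu h+\mathbb E_\mu\delta(x').\qquad∎$$

### 3.3 Relation to Clutch-DP

The weakest precondition of Clutch-DP [13, App. A] repeatedly couples two distributions. On the left is one reduction step or an erasable update of the state. On the right is an erasable update followed by any number of reduction steps. The proof then continues from individual pairs of configurations.

To obtain our calculus, keep from a configuration of RNM only the noisy answers that have been drawn or are waiting on a tape. Reduction steps and erasable updates become moves. Tests on states are also tests on configurations, so by Proposition 3.4 sequential and choice composition become instances of Step. The proof in [13, App. B] has width $N$.

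Two restrictions describe the existing rules on a program without tapes.

**Definition 3.6.** A derivation is *spend-only* if every premise of every Step has $\lambda'\le\lambda$ and $\delta'\le\delta$. It is *tape-free* if both runs reveal indices in increasing order, every nontrivial left move reveals exactly one index, and every nontrivial right move reveals at least one index with probability one.

## 4 Three Proofs of Report Noisy Max

Each entry of the upper bound in Theorem 1.1 comes from a different proof.

### 4.1 Presampling in Blocks

We apply the standard argument for RNM [11] once per block. Reveal the same block of at most $k$ indices on both sides. Put $y_j=x_j+d_j$ on the block, with one exception: if the new left leader $j$ lies in the block, put $y_j=x_j+1$.

Inductively, $y_j\le x_j+1$ for all revealed $j$, with equality at the left leader. Hence the leaders agree. The map is injective, because the right leader identifies the exceptional index. It changes probabilities by a factor of at most $r^{-2}=e^\varepsilon$. Lemma 3.5 gives the cost $\varepsilon\lceil N/k\rceil$ with $\delta=0$.

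### 4.2 Averaging Multiplicative Credits

We can also postpone the whole right run. Let $x$ be total with winner $j$. Reveal everything on the right, with premises $(x,y,1,0)$ for all total $y$ won by $j$. This derives $(x,\emptyset,1/p'(j),0)$.

If the right move is trivial and the premises are $(x',\emptyset,\lambda(x'),0)$, then (1) holds with $\lambda=\mathbb E_\mu\lambda(x')$. Revealing the left samples one at a time therefore derives $(\emptyset,\emptyset,\lambda,0)$ with
$$\lambda=\sum_j\frac{p(j)}{p'(j)}\le Ne^\varepsilon.$$
The inequality follows from Section 4.1 with $k=N$ and soundness. This proof is tape-free and costs at most $\varepsilon+\ln N$.

### 4.3 Averaging Additive Credits

When $\delta>0$, we pay only for leaders that have a realistic chance of winning. Let $T$ be the least integer with $P(\max_jX_j\le T)>\delta/2$. Call $j$ *charged* if $x_j\ge T$ and $x_j>x_l$ for all $l<j$. Put
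$$b=1+\big\lceil4\sqrt{\ln(2/\delta)/\varepsilon}\,\big\rceil,$$
and let $\mathit{Bad}$ be the event that $\max_jX_j<T$ or more than $b$ indices are charged.

**The derivation.** Reveal indices in order. Put $y_j=x_j+1$ if $j$ is charged, and $y_j=x_j+d_j$ otherwise. This is the coupling behind the Laplace-choice rule of [13]. Given the past, $j$ is charged exactly when $x_j$ reaches a threshold, so the map is injective. Its factor $w$ is $e^\varepsilon$ on charged values and $1$ on the others.

Give a state $x$ with $s$ charged indices the credits $\lambda=e^{\varepsilon(b-s)}$ and $P_x(\mathit{Bad})$. At a total state outside $\mathit{Bad}$, the winner is charged and so also wins on the right, and Ret applies. Inside $\mathit{Bad}$, the additive credit is $1$. Lemma 3.5 now derives $(\emptyset,\emptyset,e^{\varepsilon b},P(\mathit{Bad}))$.

**The probability of $\mathit{Bad}$.** Let $W_j=(X_j-T-1)_+$. We claim that
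$$\mathbb E\,r^{-W_j/2}\le1/P(X_j\le T).$$
A geometric variable $G$ with mass $(1-r)r^g$ at $g\ge0$ has $\mathbb E\,r^{-G/2}=1+\sqrt r\le2$. There are two cases.

- If $q_j\le T$, put $\pi=P(X_j>T)$. Given $X_j>T$, the variable $W_j$ is distributed as $G$. The mean is thus at most $1+\pi\le1/(1-\pi)$.
- If $a=q_j-T\ge1$, then $W_j\le a-1+(X_j-q_j)_+$. The mean is thus at most $2r^{-(a-1)}\le(1+r)r^{-a}=1/P(X_j\le T)$.

By independence, $\mathbb E\exp(\frac\varepsilon4\sum_jW_j)\le2/\delta$. Charged indices have distinct integer values that are at least $T$. So $b+1$ of them force $\sum_jW_j\ge b(b-1)/2$. By Markov's inequality, this has probability at most $(2/\delta)e^{-\varepsilon b(b-1)/8}\le\delta/2$.

Hence $P(\mathit{Bad})\le\delta$, and the cost is at most $\varepsilon b\le2\varepsilon+4\sqrt{\varepsilon\ln(2/\delta)}$. This completes the upper bound of Theorem 1.1. ∎

## 5 A Lower Bound for Every Composition Law

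The hard instance has $q=0$. It has $\lceil N/2\rceil$ *fixed* indices with $d_j=0$ and $\lfloor N/2\rfloor$ *shifted* indices with $d_j=1$. These are the answers of counting queries on the empty database and on a database with one row.

Once both runs have a common leader $\ell$, the proof has committed to an offset $u=y_\ell-x_\ell$. If $u\le0$, the shifted indices make $\ell$ less likely to survive on the right. If $u\ge1$, the fixed indices are less likely to overtake $\ell$ on the right, and this loss recurs at each change of leader. We must show that the proof cannot escape by changing the offset, delaying or advancing the right run, or abandoning rare branches.

### 5.1 Parameters

All constants depend only on $\varepsilon$. Put $\rho=\sqrt r$. We need a bounded weight $\psi:\mathbb Z_{\ge1}\to[1,\Psi]$ on offsets such that
$$\sum_{v\ge u}r^v\psi(v)\le\rho\,\psi(u)\qquad(u\ge1).\tag{2}$$
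Take $\psi(u)=1+C_0\zeta^u$, where $\zeta\in(0,1)$ satisfies $r/(1-\zeta)<\rho$. The sum in (2) is at most $r^u/(1-r)+C_0\zeta^u r/(1-\zeta)$. The first term exceeds $\rho$ for only finitely many $u$, so a large $C_0$ works.

Choose $\gamma\in(0,1/20]$ so small that, with $\sigma=\rho/(1-\gamma)$,
$$\kappa:=\sigma\,e^{2\gamma}\,\frac{1+4\gamma}{1-4\gamma}<1.$$
Let $m_0$ be a sufficiently large constant, and let $m$ be an integer with
$$m\ge m_0,\qquad mk\le\gamma^2N,\qquad N\ge(e/\rho)^m.\tag{3}$$
Let $M$ be the least positive integer with $Nt(M)\le\gamma m$, and put $\tau=t(M)$. Since $m_0$ is large,
$$16\le r\gamma m\le N\tau\le\gamma m,\qquad\tau\le\tfrac12,\qquad k\tau\le1,\qquad k\le\gamma^2N/2,\qquad(1-\tau)^N\ge e^{-2\gamma m}.$$
In this section, "derivable" means derivable with width $k$ on the hard instance.

### 5.2 The Right Run Cannot Get Far Ahead

Let $D(x,y)$ be the set of indices revealed in $y$ but hidden in $x$. Call $(x,y)$ *overrun* if $|D(x,y)|>\gamma^2N/2$. Put $K_0=\Psi\gamma^{-2}r^{-m-1}e^{2\gamma m}$.

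**Lemma 5.1.** *If $(x,y,\lambda,\delta)$ is derivable, $(x,y)$ is overrun, and all entries of $x$ are at most $M+m$, then $K_0\delta\ge1$.*

*Proof.* Let $S$ be $D(x,y)$ without the leader of $y$. Then $|S|\ge\gamma^2N/4$ and $p'_y(S)=0$. An index $j\in S$ wins on the left if $X_j>M+m$ and all other hidden samples are below $M$. By soundness,
$$\delta\ge|S|\,\tau r^{m+1}(1-\tau)^N\ge\gamma^2r^{m+1}e^{-2\gamma m}.\qquad∎$$

### 5.3 Paying for Changes of Leader

Suppose $x$ has leader $\ell$. For hidden $j$, let $\theta_j$ be the least value with which $j$ beats $\ell$. It is $x_\ell$ if $j<\ell$, and $x_\ell+1$ otherwise. Thus $p_x(\ell)=\prod_{j\text{ hidden}}(1-t(\theta_j))$. If $y_\ell=x_\ell+u$, the corresponding value on the right is $\theta_j+u$.

For $0\le i\le m$, call $(x,y)$ *$i$-aligned* if both states have the same leader $\ell$, with
$$M\le x_\ell\le M+m-i\qquad\text{and}\qquad u=y_\ell-x_\ell\ge1.$$
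Let $n(x)$ count the fixed indices hidden in $x$, and let $z(x,y)$ count those hidden in both states. Put $R=N+m/f(M+m)$ and $K_i=K_0R^i$.

**Lemma 5.2.** *If $(x,y,\lambda,\delta)$ is derivable and $(x,y)$ is $i$-aligned, then, with the convention $0^0=1$,*
$$(n(x)-ik)_+^i\;p_x(\ell)\ \le\ \lambda\,\sigma^i\,\psi(u)\,\big(z(x,y)+\gamma N\big)^i+K_i\,\delta.\tag{4}$$

The two $i$-th powers roughly count the ways to choose $i$ further leaders. The term $ik$ accounts for revealing them in different steps, and each of them contributes a factor $\sigma<1$.

*Proof.* We induct on the derivation, for all $i$ at once. Soundness gives the case $i=0$, and Lemma 5.1 gives the case where $(x,y)$ is overrun. So assume that $i\ge1$, that $(x,y)$ is not overrun, and that $A:=n(x)-ik>0$. Then $x$ is not total, so the last rule is a Step with moves $\mu,\nu$. We construct tests for it.

**(1) The left test.** Let $I$ be the set of indices newly revealed in $x'$. Call $x'$ *quiet* if $x'_l<\theta_l$ for all $l\in I$. Call it a *$j$-record* if $j\in I$ is fixed, $x'_j=\theta_j$, and $x'_l<\theta_l$ for the other $l\in I$. Put $\Pi(x')=\prod_{l\text{ hidden in }x'}(1-t(\theta_l))$ and
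$$g(x')=\begin{cases}(n(x')-ik)_+^i\;\Pi(x')&\text{if $x'$ is quiet,}\\[2pt] iA^{i-1}\,\Pi(x')/f(\theta_j)&\text{if $x'$ is a $j$-record,}\\[2pt]0&\text{otherwise.}\end{cases}$$
In the first two cases, the leader $\ell'$ of $x'$ wins with probability at least $\Pi(x')$. Since $M\le\theta_j\le M+m$, this gives
$$g(x')\le R^i\,p_{x'}(\ell').\tag{5}$$

Let $a_l(s)=1_{s<\theta_l}/(1-t(\theta_l))$ and $b_l(s)=1_{s=\theta_l}/f(\theta_l)$. On quiet outcomes, $\Pi(x')=p_x(\ell)\prod_{l\in I}a_l(x'_l)$. On $j$-records,
$$\Pi(x')/f(\theta_j)\ge p_x(\ell)\,b_j(x'_j)\prod_{l\in I\setminus\{j\}}a_l(x'_l).$$
Let $w$ be the number of fixed indices in $I$. Lemma 3.2 and the convexity of $s\mapsto s_+^i$ give
$$\mathbb E_\mu g\ \ge\ p_x(\ell)\,\mathbb E_\mu\Big[\big((A-w)_+^i+iA^{i-1}w\big)\prod_{l\in I}a_l(x'_l)\Big]\ \ge\ A^i\,p_x(\ell).\tag{6}$$

**(2) The right test.** Put $B=z(x,y)+\gamma N$. Let $J$ be the set of fixed indices that are hidden in both $x$ and $y$ but revealed in $y'$, and put $v=|J|$. If $v>\gamma^2N$, let $h(y')=0$. Otherwise, let $h(y')$ be the largest of
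$$\sigma^i\psi(u)(B-v)^i\tag{7}$$
and, over $j\in J$ with $y'_j\ge\theta_j+u$,
$$i\,\sigma^{i-1}(B-v)^{i-1}\,\psi(y'_j-\theta_j)/f(\theta_j).\tag{8}$$
Since $B\le N$, both $g$ and $h$ take values in $[0,K_i]$.

To bound the mean of $h$, define
$$\chi_j(s)=\frac{\psi(s-\theta_j)}{\rho\,\psi(u)f(\theta_j)}\quad\text{for }s\ge\theta_j+u,\qquad\chi_j(s)=0\quad\text{otherwise}.$$
By (2), $\mathbb E\,\chi_j(Y_j)\le1$ for fixed $j$. Put $\omega=(1-1/B)^i$. Bernoulli's inequality gives $\omega^v\ge(1-v/B)^i$ for $v\le B$, and we also have $1-\omega\ge i\omega/B$. When $1\le v\le\gamma^2N$ we have $v/B\le\gamma$, so
$$\omega^{v-1}(1-\omega)\ \ge\ \frac iB\,(1-\gamma)(1-v/B)^{i-1}.$$
Since $\rho=(1-\gamma)\sigma$, each of (7) and (8) is therefore at most
$$\sigma^i\psi(u)B^i\prod_{j\in J}\big(\omega+(1-\omega)\chi_j(y'_j)\big).$$
The factors are nonnegative and have mean at most one. Raising each to mean one and applying Lemma 3.2 yields
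$$\mathbb E_\nu h\le\sigma^i\psi(u)B^i.\tag{9}$$

**(3) The premises.** We check that $g(x')\le\lambda'h(y')+K_i\delta'$ for each premise with $g(x')>0$.

If $v>\gamma^2N$, then $|D(x',y')|\ge v-k$, so $(x',y')$ is overrun. Lemma 5.1 and (5) give $g(x')\le K_i\delta'$. Now let $v\le\gamma^2N$, and note that $z(x',y')+\gamma N\le B-v$. Four cases remain.

- *The leader $\ell'$ of $x'$ is revealed in $y'$ but does not lead it.* Then $p'_{y'}(\ell')=0$. Soundness and (5) give $g(x')\le R^i\delta'$.
- *$x'$ is quiet and $\ell$ leads $y'$.* The pair is $i$-aligned with offset $u$. The induction hypothesis and (7) give the claim.
- *$x'$ is a $j$-record and $j$ leads $y'$.* Then $j\in J$ and $y'_j\ge\theta_j+u$. The pair is $(i-1)$-aligned, and $n(x')-(i-1)k\ge A$. Multiply the induction hypothesis by $i/f(\theta_j)\le R$ and compare with (8).
- *$x'$ is a $j$-record and $j$ is hidden in $y'$.* Then $p'_{y'}(j)\le t(\theta_j)=f(\theta_j)/(1-r)$, so soundness gives
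$$g(x')\le\lambda'\,\frac{iA^{i-1}}{1-r}+R^i\delta'.$$
Since $(x,y)$ is not overrun, $B-v\ge n(x)+\gamma N/2$. By (3), the quantity (7) is then at least $\rho^mA^{i-1}\gamma N/2\ge A^{i-1}\gamma e^m/2\ge iA^{i-1}/(1-r)$.

The rescaled condition (1), together with (6) and (9), now proves (4). ∎

### 5.4 Every Offset Is Expensive

**Lemma 5.3.** *There are constants $c_1,C_1>0$ for which the following holds with $\beta=C_1e^{-c_1m}$ and $K=e^{C_1m^2}$. If $(x,y,\lambda,\delta)$ is derivable, $|x|\le N/8$, and the leader $\ell$ of $x$ has $x_\ell=M$, then $1\le\lambda\beta+K\delta$.*

*Proof.* By Lemma 5.1 we may assume that $(x,y)$ is not overrun. The set $H$ of indices hidden on both sides then contains at least $N/4$ fixed and $N/4$ shifted indices. Also $p_x(\ell)\ge(1-\tau)^N\ge e^{-2\gamma m}$. We distinguish four cases.

**(1) $\ell$ is revealed in $y$ but does not lead it.** Soundness gives $1\le e^{2\gamma m}\delta$.

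**(2) $\ell$ is hidden in $y$.** Let $Y^*$ be the maximum of $Y_j$ over the fixed $j\in H$, and let $Z\sim f$ be independent of it. By symmetry,
$$p'_y(\ell)\le\Pr[Z+1\ge Y^*]\le r^{-2}\Pr[Z>Y^*]\le4r^{-2}/N.$$
Soundness and $N\ge e^m$ give $1\le4r^{-2}e^{-m/2}\lambda+e^{2\gamma m}\delta$.

**(3) $\ell$ leads $y$ with offset $u\le0$.** Put $S=\{\ell\}\cup D(x,y)$ and $\Pi=\prod_{j\in H}(1-t(\theta_j))\ge e^{-2\gamma m}$. If no index of $H$ beats $\ell$, the left winner lies in $S$. So $p_x(S)\ge\Pi$. On the right,
$$p'_y(S)=p'_y(\ell)\le\prod_{j\in H}\big(1-t(\theta_j-d_j)\big)\le\Pi\,(1-f(M))^{N/4}.$$
The last step uses $t(\theta_j-1)=t(\theta_j)+f(\theta_j-1)$ and $f(\theta_j-1)\ge f(M)$. Since $Nf(M)\ge(1-r)r\gamma m$, soundness gives
$$1\le e^{-(1-r)r\gamma m/4}\lambda+e^{2\gamma m}\delta.$$

**(4) $\ell$ leads $y$ with offset $u\ge1$.** Apply Lemma 5.2 with $i=m$. Using $z(x,y)\le n(x)$, $n(x)\ge N/4$ and $mk\le\gamma N$, we obtain
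$$1\le\Psi\kappa^m\lambda+e^{2\gamma m}K_0\,(5R/N)^m\,\delta.$$
Here $R/N\le1+r^{-m-1}/(\gamma(1-r))$, so the coefficient of $\delta$ is $e^{O(m^2)}$. ∎

### 5.5 Reaching the Critical Level

It remains to show that no schedule avoids the states of Lemma 5.3.

**Lemma 5.4.** *If $(x,y,\lambda,\delta)$ is derivable and all entries of $x$ are below $M$, then*
$$\alpha(x):=\frac{1-r}{16}\,(1-\tau|x|)_+\,(1-\tau)^{-|x|}\ \le\ \lambda\beta+K\delta.$$

*Proof.* Induct on the derivation. We may assume $\tau|x|<1$, so the last rule is a Step. Every left outcome has $|x'|\le2/\tau\le N/8$, and hence $(1-\tau)^{-|x'|}\le16$.

Let $g(x')=\alpha(x')$ if all new entries are below $M$. Let $g(x')=1$ if one new entry equals $M$ and the others are below $M$. Let $g(x')=0$ otherwise, and let $h$ be the constant $\beta$. Both tests take values in $[0,K]$. The induction hypothesis and Lemma 5.3 give $g(x')\le\lambda'\beta+K\delta'$ for every premise. Hence $\mathbb E_\mu g\le\lambda\beta+K\delta$.

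Take $a_l(s)=1_{s<M}/(1-\tau)$ and $b_l(s)=1_{s=M}/((1-r)\tau)$. On an outcome of the second kind with $x'_j=M$,
$$g(x')=1\ \ge\ \frac{(1-r)\tau}{16}\,(1-\tau)^{-|x|}\,b_j(x'_j)\prod_{l\in I\setminus\{j\}}a_l(x'_l).$$
Lemma 3.2 therefore gives
$$\mathbb E_\mu g\ge\frac{1-r}{16}(1-\tau)^{-|x|}\;\mathbb E_\mu\Big[\big(1-\tau|x'|+\tau|I|\big)\prod_{l\in I}a_l(x'_l)\Big]=\alpha(x).\qquad∎$$

**Proof of the lower bound in Theorem 1.1.** Put
$$m=\Big\lfloor c_2\min\big\{N/k,\ \ln N,\ \sqrt{\ln(1/\delta)}\big\}\Big\rfloor.$$
Choose the constant $c_2>0$ so small that the last two conditions of (3) hold and $e^{C_1m^2}\delta\le e^{-m^2}$. If $m<m_0$, the bound holds for large $C$ because the cost is nonnegative. Otherwise, Lemma 5.4 at the empty states gives
$$\frac{1-r}{16}\le C_1e^{-c_1m}\lambda+e^{-m^2}.$$
Since $m_0$ is large, the last term is at most $(1-r)/32$. Thus $\ln\lambda\ge c_1m-O(1)$. ∎

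## 6 The Exact Cost without Tapes

We now prove Theorem 1.2. For the upper bound, apply Lemma 3.5 with $y_j=x_j$ and $w=1/r$ at each index.

For the lower bound, we show that a tape-free, spend-only proof also bounds the privacy loss of a whole sequence of leaders. Suppose every instance has such a derivation of $(\emptyset,\emptyset,\Lambda,0)$. Write $N=2n+2$, and for a positive integer $L$ take
$$(q_j,d_j)=\begin{cases}(L,\,1)&j\le n,\\(0,\,-1)&n<j<N,\\(2L,\,1)&j=N.\end{cases}$$
The quantity $\xi=\max_{j<N}\Pr[Y_j\ge Y_N]$ tends to zero as $L$ grows. Take $L$ so large that $\Lambda^2\xi<1$.

**(1) Basic constraints.** Every judgment in the derivation has $\delta=0$ and $\lambda\le\Lambda$. By soundness it also has $\lambda\ge1$. We record three more facts.

- (a) Every outcome $x'$ of a left move occurs in a premise. Otherwise $g=1_{x'}$ and $h=0$ would violate (1).
- (b) Every judgment has $|y|\le\max(|x|,1)$. Otherwise two indices revealed in $y$ could still win on the left, whereas only one can win on the right.
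- (c) If $|x|=|y|\ge1$, the leaders agree, because the left leader wins with positive probability.

**(2) The runs move together.** Consider a Step at states with $|x|=|y|=s\le N-2$. We claim that its two moves are both trivial or both nontrivial.

Suppose only the left run moves. By (a) and soundness, $p_{x'}(s+1)\le\Lambda\xi<1$ for every value of $x'_{s+1}$. This fails for large values.

Suppose only the right run moves. For $s\ge1$, this contradicts (a) and (b). For $s=0$, every premise has states $(\emptyset,y')$ with $|y'|=1$. From such a premise, follow further premises until the left run moves, which must happen because the derivation is well-founded. By (b), the right state remains $y'$, also in the premises of that move. By (a) and soundness, letting the first left sample tend to infinity gives $\Lambda p'_{y'}(1)\ge1$. Now apply (1) at the original Step with $g=1$ and $h(y')=\min(1,\Lambda p'_{y'}(1))$. It yields $1\le\Lambda^2p'(1)\le\Lambda^2\xi$, a contradiction.

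**(3) The sequence of leaders.** Let $E_s$ be the set of total states whose prefix of length $i$ has leader $\min(i,N-1)$ for every $i$ with $\max(s,1)\le i\le N$. We show by induction on the derivation that
$$P_x(E_s)\le\lambda\,P'_y(E_s)\qquad\text{whenever }|x|=|y|=s\le N-1.$$
For $s=N-1$, this is soundness for $S=\{N-1\}$. Let $s\le N-2$. If both moves are trivial, use the tests $P_x(E_s)$ and $P'_y(E_s)$. Otherwise, by (b), all premises have $|x'|=|y'|=s+1$. The tests $P_{x'}(E_{s+1})$ and $P'_{y'}(E_{s+1})$ then give $P_x(E_{s+1})\le\lambda P'_y(E_{s+1})$. By (c), the additional condition in $E_s$ holds for both $x$ and $y$ or for neither.

Consequently,
$$\Lambda\ge P(E_0)/P'(E_0),\qquad E_0=\{x_1<x_2<\dots<x_{N-1}\ge x_N\}.$$

**(4) The ratio tends to $e^{N\varepsilon/2}$.** Put $V(x)=\sum_j(d_j(x_j-q_j))_+$. If $V(x)=0$, then $P(x)=r^{-N}P'(x)$. For every $x$, we have $P'(x)\le r^{-N}P(x)$. It therefore suffices to show that $P(E_0\cap\{V>0\})=o(P(E_0))$ as $L\to\infty$.

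The identity $|s|=-s+2s_+$ gives $P(x)=c_L\,r^{U+2V}$, where $c_L$ does not depend on $x$ and
$$U=\sum_{j\le n}(x_{2n+1-j}-x_j)+(x_{N-1}-x_N).$$
Describe $x\in E_0$ by $a=x_1$, $b=x_{N-1}$ and the *shape* $(x_2-a,\dots,x_{2n}-a,\ b-x_N)$. The number $U$ depends only on the shape, and all entries of the shape lie in $[0,U]$. Hence the sum of $(1+U)r^U$ over all shapes is finite.

For a given shape, $V=0$ exactly when $x_n\le L$, $x_{n+1}\ge0$, $b\ge0$ and $x_N\le2L$. These conditions confine $a$ and $b$ to intervals $I_1$ and $I_2$, each containing at most $2L+U+1$ integers. Moreover, $V\ge\operatorname{dist}(a,I_1)+\operatorname{dist}(b,I_2)$. The sum of $r^{2V}$ over $(a,b)\notin I_1\times I_2$ is thus $O(L+U)$. Summing over shapes gives
$$P(E_0\cap\{V>0\})=O(c_LL).$$

On the other hand, take the single shape $(1,\dots,2n-1,0)$ with $0\le a\le L-2n$ and $L\le b\le2L$. These states lie in $E_0$ and have $V=0$, so $P(E_0)=\Omega(c_LL^2)$. Letting $L\to\infty$ gives $\Lambda\ge r^{-N}=e^{N\varepsilon/2}$. ∎

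## 7 Related Work

**Verifying Report Noisy Max.** Barthe et al. [6] introduced pointwise equality, which uses a separate coupling for each output. Albarghouthi and Hsu [4] use it to synthesize a proof of RNM, and their choice couplings underlie the choice composition of [13]. Wang et al. [18] report that LightDP [19] does not verify the tight bound for RNM. They observe that the standard alignment depends on future samples, and they add shadow executions to deal with this.

Pointwise equality and shadow execution both avoid committing to one pair of states, so our bounds do not apply to them. We know of no earlier lower bound on the budget of step-by-step proofs of RNM, or of a trade-off with their width.

**Separation logic.** Presampling tapes come from Clutch [12]. Expectation-preserving composition of additive credits comes from Eris [3] and Approxis [14], and Section 4.3 combines that idea with the choice coupling. Elton [16] reasons about delayed samples whose range can be narrowed gradually. Such partial disclosure of a sample is not a move in our sense.

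**Kantorovich liftings.** Test-function liftings for privacy were studied by Chatzikokolakis et al. [8] and Chistikov et al. [9], following the behavioural metrics of Desharnais et al. [10]. To our recollection, a bind lemma of the same shape as Step also appears in the public Rocq development of Clutch. We claim no novelty for the rule itself.

**Limits of couplings.** It is well known that couplings built step by step can be suboptimal. Kumar and Ramesh [15] prove this for mixing times, and Aguirre et al. [2] identify limitations of compositional Kantorovich reasoning. Adapted total variation measures a related gap for synchronous processes whose whole paths are observed [1, 7]. In our setting, only the winner is observed and the proof chooses the schedule. Complete relational logics [5, 17] can reduce a coupling to separate inequalities for sets of outputs, which again lies outside our calculus.

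## 8 Conclusion and Future Work

For fixed $\varepsilon$, we have determined up to constants the credits that step-by-step proofs of RNM need. Averaging credits over outcomes is a real gain over spending them: for tape-free proofs of pure privacy, it lowers the cost from linear to logarithmic in $N$. A pure bound independent of $N$ still requires coupling a constant fraction of the samples at once, whatever the composition law.

We have not determined the optimal dependence on $\varepsilon$ in Theorem 1.1. The term $\sqrt{\ln(1/\delta)}$ uses the integrality of the noise, so continuous noise may behave differently. It would also be interesting to mechanize the correspondence of Section 3.3, and to decide whether resources that disclose only part of a sample allow a tight proof of RNM with small steps.

## References

1. B. Acciaio, S. Hou, G. Pammer. Estimating causal distances with non-causal ones. arXiv:2506.22421.
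2. A. Aguirre, G. Barthe, J. Hsu, B. L. Kaminski, J.-P. Katoen, C. Matheja. A pre-expectation calculus for probabilistic sensitivity. POPL 2021.
3. A. Aguirre, P. G. Haselwarter, M. de Medeiros, K. H. Li, S. O. Gregersen, J. Tassarotti, L. Birkedal. Error credits: resourceful reasoning about error bounds for higher-order probabilistic programs. ICFP 2024.
4. A. Albarghouthi, J. Hsu. Synthesizing coupling proofs of differential privacy. POPL 2018.
5. M. Avanzini, G. Barthe, D. Davoli, B. Grégoire. A quantitative probabilistic relational Hoare logic. POPL 2025.
6. G. Barthe, M. Gaboardi, B. Grégoire, J. Hsu, P.-Y. Strub. Proving differential privacy via probabilistic couplings. LICS 2016.
7. M. Beiglböck, M. Zona. Pinsker's inequality for adapted total variation. arXiv:2506.22106.
8. K. Chatzikokolakis, D. Gebler, C. Palamidessi, L. Xu. Generalized bisimulation metrics. CONCUR 2014.
9. D. Chistikov, A. S. Murawski, D. Purser. Bisimilarity distances for approximate differential privacy. ATVA 2018.
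10. J. Desharnais, V. Gupta, R. Jagadeesan, P. Panangaden. Metrics for labelled Markov processes. *Theoretical Computer Science* 318, 2004.
11. C. Dwork, A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science* 9, 2014.
12. S. O. Gregersen, A. Aguirre, P. G. Haselwarter, J. Tassarotti, L. Birkedal. Asynchronous probabilistic couplings in higher-order separation logic. POPL 2024.
13. P. G. Haselwarter, A. Aguirre, S. O. Gregersen, K. H. Li, J. Tassarotti, L. Birkedal. Modular verification of differential privacy in probabilistic higher-order separation logic. PLDI 2026. Extended version: arXiv:2604.12713.
14. P. G. Haselwarter, K. H. Li, A. Aguirre, S. O. Gregersen, J. Tassarotti, L. Birkedal. Approximate relational reasoning for higher-order probabilistic programs. POPL 2025.
15. V. S. A. Kumar, H. Ramesh. Coupling vs. conductance for the Jerrum–Sinclair chain. *Random Structures & Algorithms* 18, 2001.
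16. K. H. Li, A. Aguirre, P. G. Haselwarter, J. Tassarotti, L. Birkedal. Elton: urn resources for reasoning about adversarial probabilistic programs. arXiv:2607.13459.
17. X. Sun, P. Kulicki, S. Jiang. Relative completeness of probabilistic relational Hoare logic. arXiv:2612.42863.
18. Y. Wang, Z. Ding, G. Wang, D. Kifer, D. Zhang. Proving differential privacy with shadow execution. PLDI 2019.
19. D. Zhang, D. Kifer. LightDP: towards automating differential privacy proofs. POPL 2017.
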